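# Acceleration without Lipschitz Gradients: The Case of the Log Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex function on the positive orthant is $L$-smooth relative to the log barrier, and we wish to minimize it with $T$ gradient queries. Mirror descent has error $LD/T$, where $D$ is the Bregman divergence of a minimizer from the starting point. This rate cannot be improved for general reference functions, or for the entropy. For the log barrier the question has been open. We give a deterministic algorithm with error $O(LD/T^{3/2})$ in every dimension, and we show that the exponent $3/2$ is optimal, even for randomized algorithms. We also determine the minimax error for every $D$ and $T$: up to a factor of $\log^2 T$ in the middle range, it is of order $LD/T^{3/2}$ for $T\le D^{2/3}$, $LD^2/T^3$ for $D^{2/3}\le T\le D$, and $LD/T^2$ for $T\ge D$.

## 1 Introduction

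### 1.1 Smoothness relative to the log barrier

Suppose that we want to fit positive parameters $x_1,\dots,x_d$ by minimizing a convex loss $f$. In Poisson regression, mixture estimation and D-optimal design, the loss contains a logarithm, and its gradient can blow up near the boundary. Such losses are naturally compared with the *log barrier* $h(x)=-\sum_i\ln x_i$, also called Burg's entropy. Its Bregman divergence is
$$B(w,x)=\sum_i\varphi(w_i/x_i),\qquad \varphi(t)=t-1-\ln t.$$
We call $f$ *$L$-smooth relative to $h$* if $Lh-f$ is convex. Started at $x^0$, mirror descent then has error at most $LB(u,x^0)/T$ after $T$ steps, where $u$ is a minimizer (Bauschke, Bolte and Teboulle, 2017; Lu, Freund and Nesterov, 2018).

### 1.2 Acceleration

For Euclidean-smooth functions, momentum improves $1/T$ to $1/T^2$ (Nesterov, 1983). Can it help under relative smoothness? Dragomir, Taylor, d'Aspremont and Bolte (2022) showed that in general it cannot, using a reference function built together with the hard instance. Hanzely, Richtárik and Xiao (2021) asked for upper and lower bounds for the fixed reference functions used in applications. Aguirre and Ostrovskii (2026) answered this for the entropy, where the rate is again $1/T$. We answer it for the log barrier.

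The usual proof of acceleration needs the divergence to shrink by a factor of $\theta^2$ when a step is shortened by a factor of $\theta$. The log barrier lacks this property.

**Example 1.1.** Let $d=1$. A step from $1$ to $1/\theta$ has divergence about $1/\theta$. The shortened step ends at $2-\theta$ and has constant divergence. The factor gained is of order $\theta$, which yields only the rate $1/T$.

### 1.3 Choosing the right measure of difficulty

We seek bounds that depend only on $L$, $T$ and $D\ge B(u,x^0)$, as the mirror descent bound does. In Euclidean space, rescaling forces the optimal error to be linear in $D$. Here rescaling leaves $B$ unchanged, so $D$ is a separate parameter. For small $D$, the minimizer lies in a region where $h$ is nearly quadratic. For large $D$, many coordinates may have to grow by large factors.

There are therefore two questions. What is the best exponent $\gamma$ in a bound of the form $O(LD/T^\gamma)$? And what is the optimal error for each $D$?

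### 1.4 Our main result

The best exponent is $\gamma=3/2$. More precisely, up to a factor of $\log^2(T+1)$, the optimal error is
$$L\left(\min\left\{\frac{D}{T^{3/2}},\frac{D^2}{T^3}\right\}+\frac{D}{T^2}\right).$$

The $T^{-3/2}$ algorithm rests on two observations. First, if a coordinate of the minimizer is large, then $f$ is nearly flat in that coordinate near the minimizer. We can therefore perturb the comparator at little cost. This gains a second-order term that pays for the movement of coordinates that have grown by more than about $\sqrt T$. Momentum pays for the other coordinates.

Second, the gradients of every function in the class obey an asymmetric bound: $-L/x_i\le\partial_if(x)\le L/u_i$. A single query far from the origin supplies a usable version of the upper bound. Very negative gradients remain possible, but they force a coordinate to grow, and that growth releases enough potential to pay for them.

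The matching lower bound is in Appendix B.

## 2 Related work

### 2.1 Relatively smooth optimization

The $1/T$ rate goes back to Birnbaum, Devanur and Xiao (2011). Hanzely, Richtárik and Xiao (2021) obtain the rate $T^{-\gamma}$ when the divergence has *triangle scaling exponent* $\gamma$, and they observe that this exponent is at most $1/2$ for the log barrier. Their adaptive methods can certify faster convergence after a run; see Scieur (2026) for a recent adaptive method. To our knowledge, no dimension-free worst-case rate better than $LD/T$ was known for our class. The closest lower bounds are those of Dragomir et al. (2022) and Aguirre and Ostrovskii (2026), which concern other reference functions.

For particular log-homogeneous objectives, multiplicative methods have error $O((\log d)/T)$ (Zhao, 2022). Those guarantees use additional structure and are not comparable to ours.

### 2.2 Techniques from online learning and oracle complexity

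We couple a gradient step with a mirror step as in Allen-Zhu and Orecchia (2017), and we halve a regularization parameter between stages as in Allen-Zhu and Hazan (2016). Our second-order correction resembles that of Cesa-Bianchi, Mansour and Stoltz (2007). Its justification is a form of Bregman cocoercivity (Dragomir, Even and Hendrikx, 2021). Neyman and Roughgarden (2023) analyze mirror descent under a gradient bound of the same asymmetric form, charging very negative gradients to the growth of the affected weight. Lemma 4.5 uses this kind of accounting.

At high accuracy we use the Steiner point argument of Bubeck, Klartag, Lee, Li and Sellke (2020), an accelerated cutting scheme in the manner of Lan (2015), and the certificates of Nemirovski, Onn and Rothblum (2010). The subproblem there is close to Euclidean-smooth optimization over an $\ell_1$ ball, a setting raised by Guzmán (2015). We recall recent progress on such settings by Martínez-Rubio, Bullins, Guzmán and Molina, and we claim no novelty for that subroutine.

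Our lower bound combines a chain in the style of Nemirovski and Yudin (1983) with a wall function in the style of Bubeck, Jiang, Lee, Li and Sidford (2019). Its new component is a link whose curvature decays fast enough for the log barrier.

## 3 Preliminaries

### 3.1 Properties of the divergence

We will use three elementary facts, for $\rho,t>0$:
$$\varphi(\rho t)=\varphi(\rho)+\varphi(t)+(\rho-1)(t-1),\tag{1}$$
$$\varphi(1+s)\ge\tfrac14\min\{s^2,|s|\}\ \ (s>-1),\qquad \varphi(1+s)\le s^2\ \ (s\ge-\tfrac12),\tag{2}$$
$$s(t-1)\le\varphi(t)+s^2\qquad(s\le\tfrac12).\tag{3}$$
The last follows from (1) with $\rho=1-s$, from (2), and from $\varphi\ge0$.

From now on, *$L$-smooth* means convex and $L$-smooth relative to $h$. Such a function has a locally Lipschitz gradient and satisfies
$$0\le f(w)-f(x)-\langle\nabla f(x),w-x\rangle\le LB(w,x).\tag{4}$$

### 3.2 Our optimization setting

An instance is an $L$-smooth function $f:(0,\infty)^d\to\mathbb R$ with a minimizer $u$ such that $B(u,x^0)\le D$. An algorithm queries the value and gradient of $f$ at $T\ge1$ adaptively chosen points and outputs $\hat x$. Its *error* is $f(\hat x)-f^*$, where $f^*=f(u)$. By rescaling $f$ and each coordinate, we assume in all algorithms and proofs that $L=1$ and $x^0=\mathbf 1$.

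### 3.3 Our algorithm

For $\lambda\in(0,1]$, let $F_\lambda=f+\lambda B(\cdot,\mathbf 1)$. The algorithm runs in stages, halving $\lambda$ each time. A stage uses the parameters
$$\kappa=\tfrac12e^{-12},\quad K=\left\lceil12\left(\frac{128}{\kappa\lambda}\right)^{2/3}\right\rceil,\quad\tau=\frac{12}K,\quad\eta=\frac{\kappa^2}{16\tau},\quad N=8\sqrt\eta=\frac{2\kappa}{\sqrt\tau}.$$
We have not optimized the constants. Fix an absolute constant $\lambda_0\le1$ such that $\lambda\le\tau\le1/4$ and $N\ge1$ whenever $\lambda\le\lambda_0$. Define the increasing function
$$W(z)=\begin{cases}z,&0\le z\le N,\\2N-N^2/z,&z\ge N.\end{cases}$$
It is the derivative of a regularizer that is quadratic below $N$ and logarithmic above $N$.

> **Algorithm 1.** Set $\lambda=\lambda_0$. Starting from $\mathbf 1$, take $\lceil1/\lambda\rceil$ mirror descent steps
> $$1/x_i^+=1/x_i+\partial_iF_\lambda(x)/(1+\lambda),$$
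> and let the *anchor* $a$ be the average of the resulting points. Then repeat the following stage.
>
> 1. Halve $\lambda$. Set $b_i=4/\big(\partial_if(\lambda^{-1}\mathbf 1)+2\lambda\big)$.
> 2. Change the units of each coordinate so that $a=\mathbf 1$, expressing $b$ and $F_\lambda$ in the new units. Set $y=\mathbf 1$ and $z_i=\min\{1,b_i\}$.
> 3. Repeat $K$ times:
>    - Set $x=(y+\tau z)/(1+\tau)$ and $g=\nabla F_\lambda(x)$.
>    - Set $\zeta_i=\max\{z_ig_i/16,-1/4\}$ and $\tilde g_i=(1+\zeta_i)g_i$.
>    - Set $t_i=\min\{b_i,\frac98\max\{z_i,N\}\}$.
>    - Define $z_i^+$ by letting $W(z_i^+)$ be $W(z_i)-\eta\tilde g_i$, clipped to $[0,W(t_i)]$.
>    - Set $\Delta_i=W(z_i^+)-W(z_i)$ and $y^+=x+2\tau\Delta$. Replace $(y,z)$ by $(y^+,z^+)$.
> 4. Replace $a$ by the average of the $K$ points $x$, in the original units.

When stopped, the algorithm returns its latest anchor, or its first mirror descent iterate if it has no anchor yet. It uses $O(d)$ arithmetic operations per query and does not need to know $D$.

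**Theorem 3.1.** *There are absolute constants $C,c>0$ such that the following hold for all $L,D>0$ and $T\ge1$.*

1. *In every dimension, Algorithm 1 has error at most $CLD/T^{3/2}$.*
2. *In every dimension, a deterministic algorithm that knows $D$ has error at most*
$$CL\left(\frac{D^2\log^2(T+1)}{T^3}+\frac D{T^2}\right).$$
3. *In sufficiently high dimension, every randomized algorithm has, on some instance, expected error at least*
$$cL\left(\min\left\{\frac D{T^{3/2}},\frac{D^2}{T^3}\right\}+\frac D{T^2}\right).$$

The bounds agree up to constants when $D\ge T^{3/2}$ and when $D\le T/\log^2(T+1)$. Part 2 counts queries only; we make no claim about its running time.

The upper bounds also cover infima on the boundary. Suppose that some $w$ has $f(w)\le\inf f+\varepsilon$ and $B(w,x^0)\le D$. Then $f+(\varepsilon/D)B(\cdot,x^0)$ has a minimizer at divergence at most $2D$. Running Algorithm 1 on this function gives error $3\varepsilon$ for $f$ within $O(1+(LD/\varepsilon)^{2/3})$ queries.

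## 4 Proof of the convergence guarantee

### 4.1 Outline of proof

Within a stage, no coordinate of $x$ or $y$ falls below a constant fraction of the anchor. The objective is therefore Euclidean-smooth at these points, in the units of the anchor. To continue to the next stage we need an anchor that has a small objective value and is not too far below a good comparator. We track both requirements with one function.

Define $v^\lambda$ by $(1+\lambda)/v_i^\lambda=1/u_i+\lambda$, and let
$$E_\lambda(x)=F_\lambda(x)-f^*+\tfrac\lambda2B(v^\lambda,x).$$
Clearly $E_\lambda(x)\ge f(x)-f^*$. Also, $E_\lambda$ is convex, because $B(v,x)=\sum_iv_i/x_i-h(x)+\text{const}$ and $F_\lambda-\frac\lambda2h$ is convex.

We maintain the invariant $E_\lambda(a)\le2\lambda D$. Section 4.2 shows that it holds initially, and that halving $\lambda$ worsens the constant $2$ to at most $12$. Section 4.3 shows that a stage restores it with $O(\lambda^{-2/3})$ queries. Section 4.4 restores it faster when $\lambda$ is very small.

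### 4.2 Bounds on the gradients and the comparator

**Lemma 4.1.** *Write $F=F_\lambda$ and $v=v^\lambda$. Then $B(v,u)+\lambda B(v,\mathbf 1)\le\lambda D$, and for all $x,w$,*
$$F(x)+\langle\nabla F(x),w-x\rangle+\lambda B(w,x)\le F(w)\le f^*+\lambda D+2B(w,v).\tag{5}$$

*Proof.* The left inequality is the convexity of $f$. For the right one, (4) at $u$ gives $F(w)\le f^*+U(w)$, where $U(w)=B(w,u)+\lambda B(w,\mathbf 1)$. The function $U$ is $(1+\lambda)h$ plus an affine function, and it is minimized at $v$. Hence $U(w)=U(v)+(1+\lambda)B(w,v)$, and $U(v)\le U(u)\le\lambda D$. ∎

**Lemma 4.2.** *For all $x$ and $i$, we have $-1/x_i\le\partial_if(x)\le1/u_i$. The numbers $b_i$ in Step 1 are positive and satisfy $v_i^\lambda\le b_i$ and $b_i\,\partial_iF_\lambda(x)\le4$ for all $x$.*

*Proof.* Compare the lower bound in (4) at $x$ with the upper bound in (4) at another point $x'$, and let $w_i\to\infty$. This gives
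$$\partial_if(x)\le\partial_if(x')+1/x_i'.$$
Taking either point to be $u$ proves the first claim. Let $\beta_i=\partial_if(\lambda^{-1}\mathbf 1)+2\lambda$. The first claim gives $\lambda\le\beta_i\le1/u_i+2\lambda\le4/v_i^\lambda$. The display with $x'=\lambda^{-1}\mathbf 1$ gives $\partial_iF_\lambda(x)\le\partial_if(x)+\lambda\le\beta_i$. Since $b_i=4/\beta_i$, we are done. ∎

**Lemma 4.3.** *The initial mirror descent steps are well defined. The first iterate has error at most $2D$, and the first anchor satisfies $E_{\lambda_0}(a)\le2\lambda_0D$. Moreover, $E_\lambda(a)\le2\lambda D$ implies $E_{\lambda/2}(a)\le12(\lambda/2)D$.*

The proof is a calculation, given in Appendix A.

### 4.3 Bounding the error after one stage

Fix a stage and write $F=F_\lambda$ and $v=v^\lambda$. We work in the units of Step 2. The change of units preserves $B$, inequality (5), the properties of $b$, and the fact that $F$ is $2$-smooth.

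Let $s_i=z_ig_i$. Since $0\le z_i\le b_i$, Lemma 4.2 gives $s_i\le4$, and so $|\zeta_i|\le1/4$. Since $z_i\le t_i$, clipping only shortens the step. Thus
$$g_i\Delta_i\le0,\qquad|\Delta_i|\le\eta|\tilde g_i|\le\tfrac54\eta|g_i|.\tag{6}$$

**Lemma 4.4.** *All coordinates of $x$, $y$ and $y^+$ are at least $\kappa$, and*
$$F(y^+)\le F(x)-\tfrac85\tau\sum_i|g_i\Delta_i|.$$

*Proof.* Since $2\tau W(z_i)\le z_i$, we have
$$y_i^+-2\tau W(z_i^+)=x_i-2\tau W(z_i)\ge\frac{y_i-2\tau W(z_i)}{1+\tau}.$$
Initially $y_i-2\tau W(z_i)\ge1/2$, so these quantities stay above $\frac12e^{-\tau K}=\kappa$. It follows that $2B(y^+,x)\le\|y^+-x\|_2^2/\kappa^2$. By smoothness and (6),
$$F(y^+)-F(x)\le-\left(2\tau-\frac{5\tau^2\eta}{\kappa^2}\right)\sum_i|g_i\Delta_i|=-\tfrac{27}{16}\tau\sum_i|g_i\Delta_i|.\qquad∎$$

Our potential for coordinate $i$ is $Q(v_i,z_i)$, where
$$Q(v,z)=\int_z^v\big(W(\omega)-W(z)\big)\,d\omega\ge0.$$
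A very negative gradient may push $z_i^+$ to the cap $t_i$ while $v_i$ is still higher. In that iteration we lower the comparator. Let
$$\bar v_i=\begin{cases}t_i&\text{if }z_i^+=t_i<v_i,\\v_i&\text{otherwise,}\end{cases}\qquad e_i=\frac{v_i-\bar v_i}{\bar v_i}.$$
Lowering the comparator will cost $O(e_i)$. The next lemma shows that the growth of $z_i$ pays this cost.

**Lemma 4.5.** *For each $i$,*
$$\tilde g_i(z_i^+-\bar v_i)+8e_i\le\frac{Q(v_i,z_i)-Q(v_i,z_i^+)}\eta.$$

*Proof.* Omit the index. We have
$$Q(v,z)-Q(v,z^+)=\Delta(v-z^+)+Q(z^+,z)\ge\Delta(v-z^+).$$
Suppose first that $\bar v=v$. It suffices to show that $(\eta\tilde g+\Delta)(v-z^+)\ge0$. If there is no clipping, the first factor is zero. If the step is clipped at $0$, both factors are nonnegative. If it is clipped at $t$, both are nonpositive.

Otherwise $\bar v=z^+=t<v\le b$, so $t=\frac98\max\{z,N\}$. Then
$$\Delta\ge W(t)-W(\tfrac89t)=\frac{N^2}{8t}=\frac{8\eta}t,$$
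and so $\Delta(v-z^+)\ge8\eta e$. ∎

Next we perturb the comparator, which gains a second-order term.

**Lemma 4.6.** *In every iteration,*
$$E_\lambda(x)-\lambda D\le\langle g,x-z\rangle+\sum_i\left(\tilde g_i(z_i-\bar v_i)-\tfrac34\zeta_is_i+4e_i\right).$$

*Proof.* Apply (5) with $w_i=(1+\zeta_i)\bar v_i$. This gives
$$E_\lambda(x)-\lambda D\le\langle g,x\rangle-\langle\tilde g,\bar v\rangle+\sum_i\left(2\varphi\Big(\frac{w_i}{v_i}\Big)+\frac\lambda2\varphi\Big(\frac{v_i}{x_i}\Big)-\lambda\varphi\Big(\frac{w_i}{x_i}\Big)\right).\tag{7}$$
We bound one summand, omitting the index. Both $\varphi(\bar v/v)$ and $1-\bar v/v$ are at most $e$. So (1) and (2) give
$$\varphi(w/v)\le\zeta^2+\tfrac54e.$$
By (1), and (3) with $s=-2\zeta$,
$$\varphi(w/x)\ge\tfrac12\varphi(\bar v/x)-2\zeta^2.$$
Since $\varphi'\le1$, we also have $\varphi(v/x)\le\varphi(\bar v/x)+e\bar v/x$.

If $e>0$, then $\bar v=\frac98\max\{z,N\}$. From $\lambda\le\tau$, $x\ge\tau z/(1+\tau)$ and $x\ge\kappa$, we get $\lambda z/x\le5/4$ and $\lambda N/x\le2\sqrt\tau\le1$. Hence $\lambda\bar v/x\le2$. In all cases, the summand in (7) is therefore at most $4\zeta^2+4e$.

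Finally, $g_iz_i=\tilde g_iz_i-\zeta_is_i$, and $4\zeta_i^2\le\frac14\zeta_is_i$ by the definition of $\zeta_i$. Substituting these into (7) proves the lemma. ∎

Lemma 4.6 involves $z$, whereas Lemma 4.5 involves $z^+$. Below the threshold $N$, the gradient step pays for the difference. Above it, the second-order term does.

**Lemma 4.7.** *For each $i$, we have $\tilde g_i(z_i-z_i^+)\le\frac85|g_i\Delta_i|+\frac34\zeta_is_i$.*

*Proof.* Both terms on the right are nonnegative. Omit the index.

If $z\le N$, then $z^+\le\frac98N$, and $W'\ge\frac{64}{81}$ between $z$ and $z^+$. The left side is at most $\frac54\cdot\frac{81}{64}|g\Delta|\le\frac85|g\Delta|$.

If $z>N$ and $s\ge-4$, then $W'\ge\frac{64}{81}N^2/z^2$ between $z$ and $z^+$. By (6) and $N^2=64\eta$, the left side is at most
$$\frac{81}{64}\cdot\frac{(z\tilde g)^2}{64}\le\frac{s^2}{32}=\tfrac12\zeta s.$$

If $z>N$ and $s<-4$, then $\tilde g=\frac34g$ and $0\le z^+-z\le z/8$. The left side is at most $\frac3{32}|s|=\frac38\zeta s$. ∎

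**Corollary 4.8.** *A stage started from $a$ returns a point $a^+$ with $E_\lambda(a^+)\le\lambda D+E_\lambda(a)/12$.*

*Proof.* We have $\tau(x-z)=y-x$, so $\tau\langle g,x-z\rangle\le F(y)-F(x)$ by convexity. Combining this with Lemmas 4.4–4.7 gives
$$\tau\big(E_\lambda(x)-\lambda D\big)\le F(y)-F(y^+)+\frac\tau\eta\sum_i\big(Q(v_i,z_i)-Q(v_i,z_i^+)\big).\tag{8}$$
The initial $z_i$ lies between $v_i$ and $1$, so its potential is at most $Q(v_i,1)$. The derivatives of $Q(\omega,1)$ and $\varphi(\omega)$ are $W(\omega)-1$ and $1-1/\omega$. They have the same sign, and $|W(\omega)-1|\le2N|1-1/\omega|$; for $\omega\ge1$ this uses $W(\omega)\le\min\{\omega,2N\}$. Hence $Q(v_i,1)\le2N\varphi(v_i)$.

Now sum (8) over the stage and divide by $\tau K=12$. Since $F\ge f^*$ and $E_\lambda$ is convex,
$$E_\lambda(a^+)\le\lambda D+\frac{F(a)-f^*}{12}+\frac{2N}{\eta K}B(v,a).$$
The last coefficient equals $16\tau^{3/2}/(3\kappa)$, which is at most $\lambda/24$ by the choice of $K$. ∎

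By Lemma 4.3 and Corollary 4.8, every anchor satisfies $E_\lambda(a)\le2\lambda D$. The stage lengths grow geometrically, so the anchor for $\lambda$ is available after $O(\lambda^{-2/3})$ queries. Before the first anchor, $T$ is bounded by a constant and the error is at most $2D$. This proves Part 1 of Theorem 3.1.

### 4.4 The case where the target error is small

At most $O(D/r)$ coordinates of the comparator exceed the anchor by a factor of $r\ge2$. When the target error is small, we can afford to locate the largest ones by cutting planes.

**Lemma 4.9.** *Suppose that $\lambda D\le1$ and $E_\lambda(a)\le12\lambda D$. A deterministic algorithm that knows $D$ finds $a^+$ with $E_\lambda(a^+)\le2\lambda D$ using*
$$O\big((D/\lambda)^{1/3}\log^{2/3}(2/\lambda)+\lambda^{-1/2}\big)\tag{9}$$
*queries.*

We prove this in Appendix A. To obtain Part 2 of Theorem 3.1, use Lemma 4.9 in place of every stage with $\lambda D\le1$. The other stages also cost at most (9), because $\lambda^{-2/3}\le(D/\lambda)^{1/3}$ when $\lambda D>1$. Summing over stages, (9) bounds the total cost of reaching error $2\lambda D$. We may therefore reach $\lambda=O(D\log^2(T+1)/T^3+1/T^2)$ within $T$ queries. If this value exceeds $\lambda_0$, the first iterate already suffices.

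## 5 Conclusion

Smoothness relative to the log barrier permits acceleration, with optimal worst-case exponent $3/2$. This places it strictly between the entropy, whose exponent is $1$, and the squared Euclidean norm, whose exponent is $2$. The Euclidean rate returns once the number of queries exceeds about $D$.

A factor of $\log^2T$ remains in the middle range. Our upper bound also perturbs each coordinate of the comparator separately, which uses the fact that the domain is the whole orthant. We leave open the rates under additional constraints, and for the log-determinant barrier on positive definite matrices.

## A Omitted proofs

*Proof of Lemma 4.3.* By Lemma 4.2, a mirror descent step has $1/x_i^+\ge\lambda/(1+\lambda)>0$. Write $F=F_\lambda$, $v=v^\lambda$ and $g=\nabla F(x)$. The update rule gives
$$\langle g,x^+-v\rangle=(1+\lambda)\big(B(v,x)-B(v,x^+)-B(x^+,x)\big).$$
Combine this with the $(1+\lambda)$-smoothness of $F$ and with (5) at $w=v$. We obtain
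$$E_\lambda(x^+)\le F(x^+)-f^*+\lambda B(v,x^+)\le\lambda D+B(v,x)-B(v,x^+).$$
Since $B(v,\mathbf 1)\le D$, the first iterate has error at most $2D$. Averaging over $\lceil1/\lambda\rceil$ steps gives $E_\lambda(a)\le2\lambda D$.

For the last claim, let $\rho_i=v_i^{\lambda/2}/v_i^\lambda$. The formula $v_i^\lambda=(1+\lambda)u_i/(1+\lambda u_i)$ shows that $\rho_i\in[3/4,2]$, and that $v_i^{\lambda/2}$ lies between $v_i^\lambda$ and $u_i$. For $\rho\in[3/4,2]$,
$$\varphi(1/\rho)=\int_1^\rho\frac{\omega-1}{\omega^2}\,d\omega\ge\frac{(\rho-1)^2}8.$$
Using (1), (2), and (3) with $s=(\rho-1)/2$, we get
$$\varphi(\rho t)\le3\varphi(t)+\tfrac32(\rho-1)^2\le3\varphi(t)+12\varphi(1/\rho).$$
Also $\sum_i\varphi(1/\rho_i)\le B(v^\lambda,u)\le D$. Hence $B(v^{\lambda/2},a)\le3B(v^\lambda,a)+12D$. Since $F_{\lambda/2}\le F_\lambda$, it follows that $E_{\lambda/2}(a)\le\frac32E_\lambda(a)+3\lambda D\le6\lambda D$. ∎

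For Lemma 4.9 we need a way to choose points from nested convex sets without moving far.

**Lemma A.1.** *Let $K\ge2$ and $n=\lceil\log_2K\rceil$. There is a rule that assigns to each nonempty compact convex set $V\subseteq\{(p,q):\|p\|_1\le R,\ \|q\|_2^2\le R\}$ a center in $V$, such that the centers $(p^k,q^k)$ of any nested sets $V_1\supseteq\dots\supseteq V_{K+1}$ satisfy*
$$\sum_{k=1}^K\|p^{k+1}-p^k\|_2\le24Rn,\qquad\sum_{k=1}^K\|q^{k+1}-q^k\|_2^2\le8R.$$

*Proof.* Let $\xi$ have independent coordinates with density proportional to $\cos^{4n}$ on $(-\pi/2,\pi/2)$. Define
$$\Phi_V(\xi)=\max_{(p,q)\in V}\left(\langle\xi,p\rangle-\tfrac12\|q\|_2^2\right).$$
The maximizing $q$ is unique. The maximizing $p$ is almost surely unique and equals $\nabla\Phi_V(\xi)$. Let the center be the expected maximizer.

The differences $\delta_k=\Phi_{V_k}-\Phi_{V_{k+1}}$ are nonnegative and sum to at most $(\pi+\frac12)R\le4R$. By strong concavity, the maximizing $q$ moves by at most $\sqrt{2\delta_k(\xi)}$ at step $k$. Jensen's inequality now gives the second bound.

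For the first bound, let $S_i=4n\tan\xi_i$. Integration by parts gives $p^k-p^{k+1}=\mathbb E[\delta_kS]$. So, for some deterministic unit vectors $\theta_k$,
$$\sum_k\|p^{k+1}-p^k\|_2=\mathbb E\sum_k\delta_k\langle\theta_k,S\rangle\le4R\,\mathbb E\max_k|\langle\theta_k,S\rangle|.$$
For $1\le j\le n$, another integration by parts gives
$$\mathbb ES_i^{2j}=(2j-1)\,\mathbb E\left[S_i^{2j-2}\left(4n+\frac{S_i^2}{4n}\right)\right],$$
so $\mathbb ES_i^{2j}\le8n(2j-1)\,\mathbb ES_i^{2j-2}$. Thus the even moments of $S_i$ up to order $2n$ are at most those of a centered Gaussian of variance $8n$. By independence and symmetry, the same holds for $\langle\theta_k,S\rangle$. Hence $\mathbb E\langle\theta_k,S\rangle^{2n}\le(4n)^{2n}$, and the expected maximum is at most $4nK^{1/(2n)}\le6n$. ∎

*Proof of Lemma 4.9.* Change units so that $a=\mathbf 1$. Write $F=F_\lambda$, $v=v^\lambda$ and $\varepsilon=\lambda D\le1$. By assumption, $F(a)-f^*\le12\varepsilon$ and $B(v,a)\le24D$. Let $R=96D$ and
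$$V_1=\{(p,q):\|p\|_1\le R,\ \|q\|_2^2\le R,\ \mathbf 1+p+q\ge0\}.$$
By (2), we have $v=\mathbf 1+p+q$ for some $(p,q)\in V_1$: put $v_i-1$ in $p$ if $v_i>2$, and in $q$ otherwise.

Take $K\ge62500$, to be fixed below. In this proof, set $\tau=50/K$, $\kappa=\frac12e^{-50}$ and $\rho^2=\kappa^2\varepsilon/(2\tau)$. Let $z^k=\mathbf 1+p^k+q^k$, where $(p^k,q^k)$ is the center of $V_k$. Starting from $y^1=\mathbf 1$, do the following for $k=1,\dots,K$.

1. Query $x^k=(y^k+\tau z^k)/(1+\tau)$, and let $g^k=\nabla F(x^k)$.
2. Let $V_{k+1}=\{(p,q)\in V_k:\langle g^k,x^k-\mathbf 1-p-q\rangle\ge\varepsilon\}$. Stop if this set is empty.
3. If $\|z^{k+1}-z^k\|_2\le\rho$, call the step *short* and set $y^{k+1}=x^k+\tau(z^{k+1}-z^k)$. Otherwise set $y^{k+1}=y^k$.

In a short step,
$$(1+\tau)y^{k+1}=y^k+\tau z^{k+1}+\tau^2(z^{k+1}-z^k)\ge y^k-\tau^2\rho\mathbf 1.$$
So all coordinates of all $x^k$ and $y^k$ are at least $e^{-\tau K}-K\tau^2\rho=2\kappa-250\kappa\sqrt{\varepsilon/K}\ge\kappa$. By smoothness and $\tau(x^k-z^k)=y^k-x^k$, a short step satisfies
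$$F(y^{k+1})\le F(x^k)+\langle g^k,y^k-x^k\rangle+\tau\langle g^k,z^{k+1}-x^k\rangle+\frac{\tau^2\rho^2}{\kappa^2}\le F(y^k)-\frac{\tau\varepsilon}2.$$

Suppose that the procedure never stops. By Lemma A.1, the number of steps that are not short is at most
$$\frac{48R\lceil\log_2K\rceil}\rho+\frac{32R}{\rho^2}=O\left(\sqrt{\frac D{\lambda K}}\log K+\frac1{\lambda K}\right).$$
This is at most $K/2$ when $K$ is a sufficiently large multiple of the expression in (9); here we use $D\le1/\lambda$ to bound $\log K$. The short steps then decrease $F$ by at least $\tau\varepsilon K/4=12.5\varepsilon$, which contradicts $F\ge f^*$.

So some $V_{k+1}$ is empty. By the minimax theorem, there is a probability vector $\mu$, determined by the observed gradients, such that
$$\sum_{j\le k}\mu_j\langle g^j,x^j-\mathbf 1-p-q\rangle\le\varepsilon\qquad\text{for all }(p,q)\in V_1.$$
Return $a^+=\sum_j\mu_jx^j$. By (5) at $w=v$, we have $E_\lambda(x^j)\le\lambda D+\langle g^j,x^j-v\rangle$. Convexity gives $E_\lambda(a^+)\le2\lambda D$. ∎

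## B Lower bound

We prove Part 3 of Theorem 3.1. The instance hides $m$ coordinates that must be raised by about $r$. It reveals them one at a time, and a wall prevents the algorithm from finding them by moving many coordinates at once.

Let $m=2(T+1)$ and $0<r\le\sqrt m$, and set
$$\delta=\frac r{5m},\qquad\ell=\frac{48m}{r^2}\ge48,\qquad D_0=m\varphi(1+r).$$
Take $m$ blocks of $n$ coordinates each. Choose an index $I_j$ uniformly from block $j$, independently for each $j$. Define the *link*
$$\psi(\xi,p)=\frac2r\cdot\frac{(1-\delta+p-\xi)_+^2}{\delta+p},\qquad\xi>0,\ p\in[0,r].$$
For $1\le l\le m$, define the *chain*
$$c_l(x)=\min\Big\{1-\frac tr+\sum_{j\le l}\psi(x_{I_j},p_j)\ :\ t,p_j\in[0,r],\ p_j\ge t-5\delta(j-1)\Big\}.$$
The *wall* is
$$q(x)=\frac{B(x,\mathbf 1)}{8D_0}+\frac4{r\delta}\sum_i(1-x_i)_+^2.$$
Let $H(s)$ equal $0$ for $s\le-\frac12$, $\frac12(s+\frac12)^2$ for $|s|\le\frac12$, and $s$ for $s\ge\frac12$. Put $G_l=q+H(c_l-q)$. Then
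$$\max\{q,c_l\}\le G_l\le\max\{q,c_l\}+\tfrac18.$$
Taking $t=p_j=0$ shows that $0\le c_l\le1+q/2$. Therefore
$$G_l(x)=q(x)\quad\text{whenever }q(x)\ge3.\tag{10}$$

**Lemma B.1.** *The function $G_m$ is $65\ell$-smooth. It has a minimizer $u$ with $G_m(u)\le1/4$ and $B(u,\mathbf 1)\le2D_0$.*

*Proof.* The link is jointly convex, so $c_m$ is convex. For fixed $p$, its second derivative in $\xi$ vanishes when $\xi>1+p$. Hence
$$\xi^2\partial_\xi^2\psi\le\frac4r\cdot\frac{(1+p)^2}{\delta+p}\le\frac8r\left(\frac1\delta+r\right)\le\ell.$$
So $\ell h-c_m$ is a supremum of convex functions, and $c_m$ is $\ell$-smooth. The wall is $\ell$-smooth too, because (2) gives $1/(8D_0)+8/(r\delta)\le\ell$.

Let $X=\operatorname{diag}(x)$, and suppose that $P\ge0$ is $\ell$-smooth with $P(x)\le3$. For a unit vector $\theta$, inequalities (4) and (2) give
$$0\le P(x-\ell^{-1/2}X\theta)\le3-\ell^{-1/2}\langle X\nabla P(x),\theta\rangle+1.$$
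Thus $\|X\nabla P(x)\|_2\le4\sqrt\ell$. Where $q\le3$, this applies to both $q$ and $c_m$.

The gradient of $G_m$ is locally Lipschitz, and almost everywhere
$$\nabla^2G_m=(1-H')\nabla^2q+H'\nabla^2c_m+H''\,(\nabla c_m-\nabla q)(\nabla c_m-\nabla q)^\top.$$
Here $H',H''\in[0,1]$, and the last term vanishes where $q>3$. It follows that $0\preceq X\nabla^2G_mX\preceq(\ell+64\ell)I$, which proves smoothness.

A minimizer $u$ exists because $G_m\ge q$ and $q$ has compact sublevel sets. Consider the point equal to $1+r$ on the hidden coordinates and $1$ elsewhere. There $q=1/8$, and $c_m=0$ by taking $t=p_j=r$. So $q(u)\le G_m(u)\le1/4$, which gives $B(u,\mathbf 1)\le2D_0$. ∎

**Lemma B.2.** *If $|x_{I_j}-1|<\delta$ for all $j\ge l$, then $c_m(x)=c_l(x)\ge1-l/m$.*

*Proof.* Take a minimizer $(t,p)$ in the definition of $c_l(x)$, and suppose that $t>5\delta l$. Then $\sigma:=\delta+p_l>6\delta$. With $\beta=x_{I_l}-1+2\delta\in(\delta,3\delta)$, the last link equals $\frac2r(\sigma-\beta)^2/\sigma$. Its derivative in $p_l$ is
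$$\frac2r\left(1-\frac{\beta^2}{\sigma^2}\right)\ge\frac3{2r}.$$
Decreasing $t$ and $p_l$ by the same small amount therefore lowers the objective while preserving feasibility, a contradiction.

So $t\le5\delta l$, which gives $c_l(x)\ge1-l/m$. For $j>l$, the choice $p_j=0$ is then feasible and costs nothing. Hence $c_m(x)\le c_l(x)$. The reverse inequality always holds. ∎

*Proof of Theorem 3.1, Part 3.* Let $f$ be the sum of $s$ independent copies of $G_m/(65\ell)$ on disjoint sets of coordinates. By Lemma B.1, $f$ is $1$-smooth and has a minimizer at divergence at most $2sD_0$ from $\mathbf 1$.

Fix the algorithm's randomness, and regard its output as query $T+1$. Consider a simulated run in which query $l$ is answered with $G_l$ in place of $G_m$ in every copy. In this run, query $l$ is independent of all indices $I_j$ with $j\ge l$.

Call query $l$ *good* for a copy if, in that copy, either $q>3$ or $|x_{I_j}-1|<\delta$ for all $j\ge l$. If $q\le3$, then at most $24D_0/\varphi(1+\delta)$ coordinates of the copy differ from $1$ by $\delta$ or more. This number does not depend on $n$. By a union bound, for $n$ large enough, all $T+1$ queries are good for all copies with probability at least $1/2$.

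By (10) and Lemma B.2, $G_l$ and $G_m$ agree in a neighborhood of a good query $l$. On this event the simulated run is therefore the real run. At the output, every copy has $G_m\ge\min\{3,1-(T+1)/m\}=1/2$, while its minimum is at most $1/4$. So the expected error is at least
$$\frac12\cdot\frac s{4\cdot65\ell}=\Omega\left(\frac{sr^2}m\right).$$
By averaging, some fixed choice of the indices attains this bound.

It remains to choose $r$ and $s$ with $2sD_0\le D$. We use $D_0\le m\min\{r,r^2\}$.

| Range of $D$ | $r$ | $s$ | Order of $sr^2/m$ |
|---|---|---|---|
| $D\le2m$ | $\sqrt{D/(2m)}$ | $1$ | $D/m^2$ |
| $2m\le D\le2m^{3/2}$ | $D/(2m)$ | $1$ | $D^2/m^3$ |
| $D\ge2m^{3/2}$ | $\sqrt m$ | $\lfloor D/(2m^{3/2})\rfloor$ | $D/m^{3/2}$ |

Since $m=2(T+1)$, these are the claimed rates. ∎
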